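\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Vp}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ten}{\otimes}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{note}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Convergence of Rank-One Alternating Least Squares\\ for Arbitrary Orderings of the Micro Steps}
\author{Claude}
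\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating least squares (ALS) method for rank-one approximation is known to converge if the factors are updated cyclically. We study arbitrary orderings, in which the $j$-th sweep through all $d$ factors may take $T_j$ micro steps. For almost every tensor of order three, ALS converges however fast $T_j$ grows. For $d\ge5$ it converges for almost every tensor if and only if $\sum 1/T_j=\infty$; otherwise it can diverge on an open set of tensors and initial guesses. For $d=4$ the weaker condition $\liminf T_j/j^2=0$ suffices, while exponential growth permits divergence. In all these convergent cases the rate is linear in the number of sweeps, with constants independent of the ordering. Finally, convergence holds for every tensor if and only if $T_j=j^{o(1)}$.
\end{abstract}

{\bf Keywords}: rank-one approximation, alternating least squares, higher-order power method, quasi-cyclic order.

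{\bf MSC}: 15A69, 65K05, 90C26.

\section{Introduction}

Let $d\ge3$, let $n_1,\dots,n_d\ge2$, and let $\Vp=\bigotimes_{\mu=1}^d\R^{n_\mu}$ carry the Euclidean inner product. A best rank-one approximation of $b\in\Vp\setminus\{0\}$ minimises
\[
f(v):=\frac1{\|b\|^2}\Big[\frac12\ip vv-\ip bv\Big]
\]
among the tensors $U(p):=p_1\ten\dots\ten p_d$. The ALS method minimises $f\circ U$ over one factor $p_\mu$ at a time. This is called a \emph{micro step in direction} $\mu$.

For the cyclic ordering $1,\dots,d,1,\dots,d,\dots$ the method is well understood. The main theorem of Espig and Khachatryan \cite{EK}, see also \cite{EHK,Mo}, states that the iterates $v_k$ converge if one accumulation point $\bar v$ is isolated, and it describes the rate through $\tan\angle[\bar v,v_k]$. Wang and Chu \cite{WC} proved convergence for almost every tensor, and Uschmajew \cite{Us} for every tensor. Hu and Li \cite{HL} added an explicit sublinear rate for every tensor and R-linear convergence for almost every tensor.

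It was observed in \cite{EK} that the limit may depend on the ordering. We ask for which orderings there is a limit at all. For nonconvex block prox-linear methods, Xu and Yin \cite{XY} proved convergence of the iterates when every block is updated within a bounded number of steps, and Yang \cite{Ya} recently studied randomised rules without such a bound. In convex optimisation, Tseng and Bertsekas \cite{TB} allowed growing cycle lengths $T_j$ with $\sum1/T_j=\infty$. Powell \cite{Po} showed that coordinate minimisation of a general function can cycle. These works do not identify the orderings for which ALS converges.

\begin{note}[$\N_d$, sweeps, orderings]
Put $\N_d:=\{1,\dots,d\}$. An \emph{ordering} is a sequence $(\mu_k)_{k\ge1}$ in $\N_d$. It is \emph{fair} if every direction occurs infinitely often. A \emph{sweep} is a finite string of consecutive micro steps in which every direction occurs. Throughout, $T=(T_j)$ is a nondecreasing sequence with $T_j\ge d$. A \emph{$T$-ordering} is an ordering which can be divided into consecutive sweeps such that, for all large $j$, the $j$-th sweep has at most $T_j$ micro steps.
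\end{note}

The following example shows the difficulty caused by long sweeps.

\begin{example}\label{ex:rot}
For $\xi\in\R^2$ and $\phi\in\R$ let
\[
H(\xi):=\begin{pmatrix}\xi_1+\xi_2&\xi_2-\xi_1\\ \xi_2-\xi_1&-\xi_1-\xi_2\end{pmatrix},\qquad
u(\phi):=\begin{pmatrix}\cos(\phi/2)\\ \sin(\phi/2)\end{pmatrix}.
\]
As long as only two directions are used, ALS is a matrix power iteration. Suppose that its matrix is $\Id+H(\xi)$ with $\xi$ small. One iteration turns $u(\phi)$ into a positive multiple of $u(\phi')$, where
\begin{equation}\label{eq:rot}
\phi'=\phi+2\big[(\xi_2-\xi_1)\cos\phi-(\xi_1+\xi_2)\sin\phi\big]+O(\|\xi\|^2).
\end{equation}
So about $1/\|\xi\|$ micro steps can move the iterate by a fixed distance, while $f$ changes only by $O(\|\xi\|)$. A very small change of a third factor may then reverse the motion.
\end{example}

Whether such reversals can go on forever for a typical tensor depends on its order. Our main result, Theorem \ref{thm:main}, gives the following conditions for convergence under all $T$-orderings, for almost every tensor of any given format.
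\begin{center}
\begin{tabular}{c|c|c}
 & convergence & divergence possible on an open set\\ \hline
$d=3$ & every $T$ & never\\
$d=4$ & $\liminf T_j/j^2=0$ & $\liminf T_j^{1/j}>1$\\
$d\ge5$ & $\sum1/T_j=\infty$ & $\sum1/T_j<\infty$
\end{tabular}
\end{center}
The answer is complete for $d\ne4$. For $d=4$ we do not determine the exact threshold. In the convergent cases $\tan\angle[\bar v,v_k]$ decays linearly in the number of sweeps, at a rate which does not deteriorate with their length. Theorem \ref{thm:all} gives the exact condition when no tensor may be excluded.

\section{The Alternating Least Squares Algorithm}

Rescaling the factors does not affect the represented tensors, so we work with unit vectors; see \cite[Proposition 1]{Us}.

\begin{note}[$S$, $\lambda$, $w_\mu$, $g_\mu$]
Let $S$ be the product of the unit spheres of the spaces $\R^{n_\mu}$, and let $\lambda(p):=\ip b{U(p)}$. Let $w_\mu(p)\in\R^{n_\mu}$ be the contraction of $b$ with all factors except $p_\mu$. The gradient $g$ of $\lambda$ on $S$ has the components
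\[
g_\mu(p):=w_\mu(p)-\lambda(p)p_\mu .
\]
For $I\subseteq\N_d$ we write $g_I:=(g_\mu)_{\mu\in I}$. A point $p\in S$ is \emph{critical} if $g(p)=0$.
\end{note}

\begin{algorithm}[h]
\caption{ALS with the ordering $(\mu_k)$}
\begin{algorithmic}[1]
\STATE Choose an initial guess $p^0\in S$ with $\lambda(p^0)>0$.
\FOR{$k=1,2,\dots$}
\STATE Obtain $p^k$ from $p^{k-1}$ by replacing factor $\mu_k$ with $w_{\mu_k}(p^{k-1})/\|w_{\mu_k}(p^{k-1})\|$.
\STATE $v_k:=\lambda(p^k)\,U(p^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The condition $\lambda>0$ is no restriction, since it holds after any well-defined micro step. Note that $f(v_k)=-\lambda(p^k)^2/(2\|b\|^2)$.

\begin{lemma}\label{lem:step}
A micro step $p\mapsto p^+$ in direction $\mu$ satisfies $g_\mu(p^+)=0$ and
\begin{equation}\label{eq:step}
\lambda(p^+)-\lambda(p)=\tfrac12\lambda(p^+)\|p^+-p\|^2 .
\end{equation}
A second micro step in the same direction changes nothing.
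\end{lemma}
\begin{proof}
We have $w_\mu(p^+)=w_\mu(p)=\lambda(p^+)p^+_\mu$, and hence $\lambda(p)=\lambda(p^+)\ip{p_\mu^+}{p_\mu}$.
\end{proof}

For $\mu\ne2$, let $[\mu]$ denote a micro step in direction $2$ followed by one in direction $\mu$. The recursion of \cite[Section 2]{EK} takes the following form.

\begin{corollary}\label{cor:rec}
The double step $[\mu]$ replaces $p_\mu$ by a positive multiple of $Kp_\mu$, where $K$ is the matrix of the quadratic form $p_\mu\mapsto\|w_2(p)\|^2$. The result does not depend on the previous $p_2$.
\end{corollary}
\begin{proof}
Let $M$ be the contraction of $b$ with all factors except $p_\mu$ and $p_2$. Then $w_2=M^Tp_\mu$, $w_\mu=Mp_2$ and $K=MM^T$.
\end{proof}

\section{Convergence Analysis}

By Eq.~(\ref{eq:step}), $\lambda(p^k)$ increases to a limit $\bar\lambda>0$, and $\|p^{k+1}-p^k\|\to0$. The letters $c,C$ denote positive constants which do not depend on the iteration index.

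\begin{remark}\label{rem:lim}
If $(v_k)$ converges, then the accumulation points of $(p^k)$ differ only by signs. Since the steps tend to zero, $(p^k)$ converges too. For a fair ordering its limit is critical by Lemma \ref{lem:step}.
\end{remark}

A \emph{piece} is a finite string $p^k,\dots,p^{k+n}$ of iterates. Its \emph{length} is the sum of the distances between consecutive iterates, and its \emph{gain} is $\lambda(p^{k+n})-\lambda(p^k)$. When an ordering is divided into sweeps, $\Delta_j$ denotes the gain of the $j$-th sweep, and $e_j:=\sum_{i>j}\Delta_i$.

\begin{lemma}\label{lem:piece}
Let a piece have $n$ micro steps, length $\ell$ and gain $\Delta$, and let it use every direction in $I$. Then $\ell^2\le Cn\Delta$, and $\|g_I\|\le C\ell$ at each of its iterates.
\end{lemma}
\begin{proof}
The first bound follows from Eq.~(\ref{eq:step}) and the Cauchy--Schwarz inequality. For $\mu\in I$, the Lipschitz function $g_\mu$ vanishes at some iterate of the piece. This gives the second bound, with a constant depending only on $b$.
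\end{proof}

\begin{defn}[regular points and tensors]
A critical point $\bar p$ with $\lambda(\bar p)>0$ is \emph{regular} if, for every nonempty $I\subseteq\N_d$, the Hessian of $\lambda|_S$ with respect to $(p_\mu)_{\mu\in I}$ is nonsingular at $\bar p$. The tensor $b$ is \emph{regular} if all its critical points with $\lambda>0$ are regular.
\end{defn}

Regular points may be saddle points. For $I=\N_d$ the next statement is known, cf.\ \cite{WC,HL}.

\begin{proposition}\label{prop:reg}
Almost every tensor is regular. A regular tensor has finitely many critical points with $\lambda>0$.
\end{proposition}
\begin{proof}
For fixed $p$, the equation $g(p)=0$ imposes $\dim S$ independent linear conditions on $b$. On their solution space, the determinants of the Hessians are polynomials in $b$. None vanishes identically, because $b=U(p)$ has the Hessian $-\Id$. Hence the pairs $(b,p)$ with a nonregular critical point $p$ form a semialgebraic set of dimension less than $\dim\Vp$. Its projection to $\Vp$ is a null set. Finally, regular points are isolated, and a discrete semialgebraic set is finite.
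\end{proof}

Near a regular point, the factor $n$ in Lemma \ref{lem:piece} can be removed. The induction over the set of directions is borrowed from the theory of products of linear projections \cite{Pr,Me}.

\begin{lemma}\label{lem:len}
A regular point $\bar p$ has a neighbourhood $W$ such that every piece in $W$ satisfies $\ell\le C\sqrt\Delta$. Here $W$ and $C$ depend only on $b$ and $\bar p$.
\end{lemma}
\begin{proof}
By the implicit function theorem, near $\bar p$ the equation $g_I=0$ determines $(p_\mu)_{\mu\in I}$ as a function of the other factors. Let $\lambda_I(p)$ be the value of $\lambda$ at this solution. The solution has distance $O(\|g_I(p)\|)$ from $p$, so Taylor's formula gives
\begin{equation}\label{eq:PL}
|\lambda(p)-\lambda_I(p)|\le C\|g_I(p)\|^2 .
\end{equation}
Choose $W$ such that on $W$ this holds for all $I$, and $\lambda\ge\lambda(\bar p)/2$.

We use induction on $|I|$, where $I$ is the set of directions used by the piece. The case $I=\emptyset$ is trivial. Otherwise, cut the piece from the left into shortest subpieces which use all of $I$, say $t$ of them, and a remainder which does not. The induction hypothesis applies to the remainder, and to each subpiece without its last step. That step is bounded by Eq.~(\ref{eq:step}).

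The function $\lambda_I$ is constant along the piece. Let $a_0\le\dots\le a_t$ be the values of $\lambda-\lambda_I$ at the endpoints of the subpieces, and let $\ell_i$ be their lengths. We have just shown the first of the bounds
\[
\ell_i\le C\sqrt{a_i-a_{i-1}},\qquad |a_{i-1}|+|a_i|\le C(a_i-a_{i-1}),
\]
and the second follows from it by Eq.~(\ref{eq:PL}) and Lemma \ref{lem:piece}. Put $\psi(a):=\operatorname{sign}(a)\sqrt{|a|}$. Since $\psi'(a)=1/(2\sqrt{|a|})$, the second bound gives $\psi(a_i)-\psi(a_{i-1})\ge c\sqrt{a_i-a_{i-1}}$. Therefore
\[
\sum_{i=1}^t\ell_i\le C\big(\psi(a_t)-\psi(a_0)\big)\le C\sqrt{2(a_t-a_0)}\le C\sqrt{2\Delta}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:loc}
Let the ordering be fair, and let one accumulation point $\bar p$ of $(p^k)$ be a regular critical point. Then $v_k\to\bar v:=\lambda(\bar p)U(\bar p)$. There are $C$ and $q<1$, depending only on $b$ and $\bar p$, such that for all large $k$
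\begin{equation}\label{eq:rate}
\begin{aligned}
f(v_l)-f(\bar v)&\le q^{2s}\,\big(f(v_k)-f(\bar v)\big),\\
|\tan\angle[\bar v,v_l]|&\le Cq^s\,|\tan\angle[\bar v,v_k]|
\end{aligned}
\end{equation}
whenever the micro steps $k+1,\dots,l$ contain $s$ disjoint sweeps.
\end{theorem}
\begin{proof}
Write $e(k):=\bar\lambda-\lambda(p^k)$, and let $W$ contain the ball of radius $3r$ about $\bar p$. Choose $k$ such that $\|p^k-\bar p\|$, $C\sqrt{e(k)}$ and all later steps are smaller than $r$. If $p^k,\dots,p^l$ lie within $2r$ of $\bar p$, then $p^{l+1}\in W$, and Lemma \ref{lem:len} gives $\|p^{l+1}-p^k\|<r$. So the sequence stays in $W$, has finite length, and converges to $\bar p$.

For a sweep in $W$ from $p^k$ to $p^l$, Eq.~(\ref{eq:PL}) with $I=\N_d$ and Lemmas \ref{lem:piece} and \ref{lem:len} give
\[
e(k)\le C\|g(p^k)\|^2\le C'\big(e(k)-e(l)\big).
\]
Thus every sweep reduces $e$ by a fixed factor. Since $f(v_k)-f(\bar v)=e(k)(\bar\lambda+o(1))/\|b\|^2$, the first estimate follows with a slightly larger factor.

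Lemma \ref{lem:len} gives $\|p^k-\bar p\|^2\le Ce(k)$, and $g(\bar p)=0$ gives $e(k)\le C\|p^k-\bar p\|^2$. Moreover $\cos\angle[\bar v,v_k]=\prod_\mu\ip{\bar p_\mu}{p^k_\mu}$. Hence $|\tan\angle[\bar v,v_k]|$ is comparable to $\|p^k-\bar p\|$ and to $\sqrt{e(k)}$, which proves the second estimate.
\end{proof}

It remains to find a critical accumulation point. For general orderings there need not be one, and this is where the order $d$ enters.

\begin{lemma}\label{lem:acc}
For a $T$-ordering, $(p^k)$ has a critical accumulation point if $\sum1/T_j=\infty$ or if $d=3$.
\end{lemma}
\begin{proof}
Suppose there is none. Then $\|g(p^k)\|\ge c$ for large $k$, and Lemma \ref{lem:piece} gives
\begin{equation}\label{eq:gain}
\Delta_j\ge c/T_j\qquad\text{for large }j.
\end{equation}
As $\sum\Delta_j<\infty$, this implies $\sum1/T_j<\infty$. Now let $d=3$, and delete every micro step which repeats the preceding direction. What remains is not eventually $2$-periodic, so infinitely often three consecutive steps have three different directions. The lengths of these pieces tend to zero. By Lemma \ref{lem:piece}, this contradicts $\|g(p^k)\|\ge c$.
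\end{proof}

For $d=4$, a long alternation of two directions can separate the other two. To describe its endpoints, let $S':=\{(p,p')\in S\times S: p_3=p_3',\ p_4=p_4'\}$ and consider the vector field
\[
\Theta_b(p,p'):=\big(g_1(p),\,g_2(p),\,g_1(p'),\,g_2(p'),\,g_3(p),\,g_4(p')\big)
\]
on $S'$. A zero of $\Theta_b$ is called a \emph{bridge} if $\lambda(p)=\lambda(p')>0$ and $p$ is not critical.

\begin{lemma}\label{lem:bridge}
Let $d=4$. For almost every $b$, the derivative of $\Theta_b$ is nonsingular at every bridge.
\end{lemma}
\begin{proof}
Put $c_i:=\ip{p_i}{p_i'}$. Expanding the definitions gives, on all of $S'$,
\begin{equation}\label{eq:id}
\ip{g_1(p)}{p_1'}-\ip{g_2(p)}{p_2'}+\ip{g_1(p')}{p_1}-\ip{g_2(p')}{p_2}
=\big(\lambda(p)+\lambda(p')\big)(c_2-c_1).
\end{equation}
So $c_1=c_2$ at a bridge. Also $|c_1|<1$, since otherwise $p_1\ten p_2=p_1'\ten p_2'$ and $g_4(p)=g_4(p')=0$.

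Fix $(p,p')$ with $c_1=c_2\in(-1,1)$. A tangent vector $(\alpha,\beta,\alpha',\beta',\gamma_3,\gamma_4)$ is orthogonal to the range of the linear map $b\mapsto\Theta_b(p,p')$ if and only if $\gamma_3=\gamma_4=0$ and
\[
\alpha\ten p_2+p_1\ten\beta+\alpha'\ten p_2'+p_1'\ten\beta'=0 .
\]
Since $p_i$ and $p_i'$ are linearly independent for $i=1,2$, this forces
\[
\alpha=t_1(p_1'-c_1p_1),\quad \beta=t_2(p_2'-c_1p_2),\quad \alpha'=t_3(p_1-c_1p_1'),\quad \beta'=t_4(p_2-c_1p_2').
\]
The equation then reads $t_1+t_4=t_2+t_3=c_1(t_1+t_2)=0$.

If $c_1=0$, the range has codimension two, so $\Theta_b=0$ imposes $\dim S'-2$ independent conditions on $b$. The condition $\lambda(p)=\lambda(p')$ is independent of them, as $b=U(p)$ shows. The set $\{c_1=c_2=0\}$ has dimension $\dim S'-2$. Counting dimensions as in Proposition \ref{prop:reg}, we see that almost no $b$ has such a bridge.

If $c_1\ne0$, the range has codimension one, and its normal is given by $t=(1,-1,1,-1)$. The component of $\Theta_b$ along this normal is the left-hand side of Eq.~(\ref{eq:id}). At a bridge, the right-hand side has a nonzero derivative with respect to $(p,p')$. Hence the derivative of $\Theta$ with respect to $(b,p,p')$ is surjective there. The zeros at which it is surjective form a manifold of dimension $\dim\Vp$. By Sard's theorem, almost every $b$ is a regular value of the projection of this manifold to $\Vp$. For such $b$, the derivative of $\Theta_b$ is nonsingular at these zeros.
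\end{proof}

\begin{lemma}\label{lem:four}
Let $d=4$, and let $b$ satisfy the conclusion of Lemma \ref{lem:bridge} for every numbering of the directions. If $\liminf T_j/j^2=0$, then $(p^k)$ has a critical accumulation point for every $T$-ordering.
\end{lemma}
\begin{proof}
Suppose there is none. Within the $j$-th sweep, delete immediate repetitions and take a shortest piece which uses all four directions. Its first and last directions occur in it only once. After renumbering, it begins with $3$, alternates between $1$ and $2$, and ends with $4$. The finitely many numberings can be treated separately.

Let $p$ be the iterate after the first step of this piece, and $p'$ the iterate before its last step. Then $(p,p')\in S'$. Lemma \ref{lem:piece}, applied to the first three and to the last three steps, gives $\|\Theta_b(p,p')\|\le C\sqrt{\Delta_j}$. So every accumulation point of these pairs is a bridge with value $\bar\lambda$. These accumulation points form a compact set of nondegenerate zeros, which is finite. For large $j$, the pair $(p,p')$ therefore lies within $C\sqrt{\Delta_j}$ of one of them. Consequently
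\[
e_{j-1}\le\Delta_j+\bar\lambda-\lambda(p)\le C\sqrt{\Delta_j}.
\]
By Eq.~(\ref{eq:gain}) all $e_j$ are positive. We obtain $1/e_j-1/e_{j-1}\ge\Delta_j/e_{j-1}^2\ge c$, so $e_j\le C/j$. But Eq.~(\ref{eq:gain}) also gives $e_j\ge cj/T_{2j}$. Thus $T_{2j}\ge cj^2$ for all large $j$, a contradiction.
\end{proof}

We can now prove the main result. The divergent sequences it needs are constructed in Section \ref{sec:ex}.

\begin{theorem}\label{thm:main}
Fix a format $n_1\times\dots\times n_d$. There is a null set in $\Vp$ such that, for every $b$ outside it and every initial guess, $(v_k)$ converges in each of the following cases:
\begin{itemize}
\item[(a)] $d=3$, for every fair ordering;
\item[(b)] $d=4$, for every $T$-ordering with $\liminf T_j/j^2=0$;
\item[(c)] $d\ge5$, for every $T$-ordering with $\sum1/T_j=\infty$.
\end{itemize}
The limit is critical, and Eq.~(\ref{eq:rate}) holds with $C$ and $q<1$ depending only on $b$.

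Conversely, let $d\ge5$ and $\sum1/T_j<\infty$, or let $d=4$ and $\liminf T_j^{1/j}>1$. Then there is a nonempty open set of pairs $(b,p^0)$, each of which admits a $T$-ordering for which $(v_k)$ diverges and no accumulation point is critical.
\end{theorem}
\begin{proof}
Every fair ordering is a $T$-ordering for some $T$. So the first part follows from Proposition \ref{prop:reg}, Lemmas \ref{lem:acc}--\ref{lem:four} and Theorem \ref{thm:loc}. The constants depend only on $b$ because there are finitely many possible limits.

For the converse we use Proposition \ref{prop:open}, with its constants $C_0$ and $\delta_1$. If $d=4$, choose $\gamma\in(1,2]$ with $\gamma^2<\liminf T_j^{1/j}$. Then $C_0/\delta_j\le T_j$ for large $j$.

If $d\ge5$, take $\gamma=2$ and put $\tau_j:=C_0/T_{\max(j,j_0)}$. By dominated convergence, $\sum\tau_j\le\delta_1$ if $j_0$ is large. Define $\delta_{j+1}:=\max(\delta_j/4,\tau_{j+1})$. Then $\delta_j\ge\tau_j$, $\delta_j/4\le\delta_{j+1}\le\delta_j$ and $\sum\delta_j\le\frac83\delta_1$. So the proposition applies, and $C_0/\delta_j\le T_j$ for $j\ge j_0$.
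\end{proof}

\begin{remark}
The open sets in Theorem \ref{thm:main} contain pairs with a regular tensor. Hence a discrete set of critical points, which implies convergence in the cyclic case \cite{EK}, does not do so for fair orderings.
\end{remark}

The null set cannot be omitted, even for $d=3$. In the next theorem, sufficiency is a routine adaptation of the argument in \cite{Us}. The substance is necessity.

\begin{theorem}\label{thm:all}
Fix $d\ge3$. The sequence $(v_k)$ converges for all tensors of order $d$ of all formats, all initial guesses and all $T$-orderings if and only if $\log T_j/\log j\to0$.
\end{theorem}
\begin{proof}
Necessity is Proposition \ref{prop:deg}. For sufficiency we use the \L ojasiewicz inequality \cite{Lo} on the compact analytic manifold $S$: there is $\theta\in(\frac12,1)$ such that $|\lambda(p)-\bar\lambda|^\theta\le C\|g(p)\|$ whenever $\lambda(p)$ is close to $\bar\lambda$. We may assume that all $e_j$ are positive. Lemma \ref{lem:piece} gives $e_{j-1}^{2\theta}\le CT_j\Delta_j$. Hence $e_j^{1-2\theta}-e_{j-1}^{1-2\theta}\ge c/T_j$ and $e_j\le C(T_j/j)^{1/(2\theta-1)}$. The sweeps $j+1,\dots,2j$ have total length at most
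\[
C(jT_{2j}e_j)^{1/2}\le j^{-\frac{1-\theta}{2\theta-1}+o(1)}.
\]
Summation over the powers of two shows that $(p^k)$ has finite length.
\end{proof}

\section{Examples of Divergence}\label{sec:ex}

Both examples are built from the double steps of Corollary \ref{cor:rec}, so $p_2$ need not be recorded. Auxiliary symbols are local to each example.

\subsection{Example 1: an open set of tensors}

We let the angle of Example \ref{ex:rot} travel back and forth. Each factor $p_\mu$ with $\mu\ge3$ is almost optimal at one particular angle. The moment at which it is updated, close to that angle, determines its small change and hence the new value of $\xi$.

\begin{proposition}\label{prop:open}
Let $d\ge4$ and $\gamma\in(1,2]$. There are $C_0,\delta_1>0$ and a nonempty open set $\mathcal O\subset\Vp\times S$ with the following property. Let
\[
\delta_j/\gamma^2\le\delta_{j+1}\le\delta_j,\qquad \sum_j\delta_j\le\frac{2\delta_1}{1-\gamma^{-2}},
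\]
with $\delta_{j+1}=\delta_j/\gamma^2$ if $d=4$. Then every $(b,p^0)\in\mathcal O$ admits an ordering whose $j$-th sweep has at most $C_0/\delta_j$ micro steps and for which no accumulation point is critical. In particular, $(v_k)$ diverges.
\end{proposition}

\begin{proof}
We choose small numbers $\eps,\varrho,\delta_1,\eta>0$, in this order. Constants in $O(\cdot)$ depend only on the format and on $\gamma$. The letter $L$ denotes constants which may also depend on $\eps,\varrho,\delta_1$, but not on $\eta$ or $j$.

\emph{The tensors.}
Put $\kappa:=1-1/\gamma$ and $J:=[0,\kappa/30]$. In the interior of $J$, fix disjoint closed intervals $J_3<\dots<J_d$ of positive length, with midpoints $\phi_\mu$. Let
\[
a_3:=(1,0),\qquad a_\mu:=(1,1)\quad(3<\mu<d),\qquad a_d:=(0,1).
\]
In these three cases $h_\mu(\phi):=u(\phi)^TH(a_\mu)u(\phi)$ equals $\cos\phi-\sin\phi$, $2\cos\phi$ and $\cos\phi+\sin\phi$. Each $h_\mu$ is strictly monotone on $J$, and $h_\mu'\ne0$ on $J_\mu$.

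For $\mu\ge3$, write $p_\mu$ as a positive multiple of $(1,z_\mu/\eps)$, where $z_\mu=(x_\mu,y_\mu)\in\R\times\R^{n_\mu-2}$. Let $M(z)\in\R^{n_1\times n_2}$ be the contraction of $b$ with the vectors $(1,z_\mu/\eps)$. Let $b^0$ be the tensor for which $M(z)$ is the $2\times2$ matrix
\[
\Id+\frac12\sum_{\mu=3}^dx_\mu\big(H(a_\mu)-h_\mu(\phi_\mu)\Id\big),
\]
padded with zeros. We consider all $b$ with $\|b-b^0\|<\eta$.

\emph{Coordinates.}
For $\|z\|\le\varrho$, the matrix $M(z)M(z)^T$ has two eigenvalues near $1$, and the others are at most $L\eta$. Choose an orthogonal matrix $E(z)$ whose first two columns span the dominant invariant subspace, which is smooth in $(b,z)$, and which equals $\Id$ for $b=b^0$. It is obtained by projecting the standard basis onto the two invariant subspaces and orthonormalising. The upper $2\times2$ block of $E^TMM^TE$ is a positive multiple of $\Id+H(\xi(z))$. This defines $\xi(z)$.

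Write $p_1$ as a positive multiple of $E(z)(u(\phi),r)$ with $r\in\R^{n_1-2}$. We call $(\phi,r,z)$ the \emph{state}. For $\mu\ge3$, the double step $[\mu]$ replaces $(x_\mu,y_\mu)$ by a smooth function $(X_\mu,Y_\mu)$ of the state. For $b=b^0$, direct substitution gives
\[
\xi=\sum_\mu x_\mu a_\mu+O(\|x\|^2),\qquad Y_\mu\equiv0,\qquad X_\mu(\phi,r,0)=\frac{\eps^2}2\big(h_\mu(\phi)-h_\mu(\phi_\mu)\big).
\]
Everything depends smoothly on $b$. Hence the following statements hold on the set $D:=\{\phi\in J,\ \|r\|\le\varrho,\ \|z\|\le\varrho\}$.
\begin{itemize}
\item[(i)] The double step $[1]$ keeps $z$, changes $\phi$ by Eq.~(\ref{eq:rot}), and multiplies $\|r\|$ by at most $L\eta$.
\item[(ii)] We have $\|\xi(0)\|\le L\eta$. An increment $\dot z$ of $z$ changes $\xi$ by $\sum\dot x_\mu a_\mu+O(\eps\|\dot z\|)$. With $p_1$ fixed, it changes $(\phi,r)$ by at most $L\eta\|\dot z\|$.
\item[(iii)] The first derivatives of $X_\mu$ are bounded by $L$. The map $Y_\mu$ and its first derivatives are bounded by $L\eta$.
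\item[(iv)] We have $|\partial_\phi X_\mu|\le\eps$, and $|\partial_\phi X_\mu|\ge\eps^3$ for $\phi\in J_\mu$. For $\phi$ on one side of $J_\mu$ we have $X_\mu\ge2\varrho$, and on the other side $X_\mu\le-2\varrho$.
\end{itemize}

\emph{The induction.}
Write $\delta:=\delta_j$ and $\delta':=\delta_{j+1}$. We shall arrange that the $j$-th sweep starts with
\begin{equation}\label{eq:ind}
\operatorname{dist}(\phi,J_d)\le\delta,\qquad \|r\|\le\sqrt\eta\,\delta,\qquad \|\xi-(\gamma\delta,\delta)\|_\infty\le\kappa\delta/10,
\end{equation}
and changes each $z_\mu$ once, by at most $3\delta$. Consider the state with $\phi=\phi_d$, $x_3=\gamma\delta_1$, $x_d=\delta_1$ and all other coordinates zero. Let $\mathcal O$ consist of the pairs $(b,p^0)$ with $\|b-b^0\|<\eta$ and $\lambda(p^0)>0$ whose state has distance less than $\eta$ from this one. They satisfy (\ref{eq:ind}) for $j=1$. Throughout the induction we have $\|z\|\le3\delta_1+3d\sum\delta_i\le\varrho/2$, by the choice of $\delta_1$.

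The sweep has one stage for each $\mu=3,\dots,d$, in this order. Stage $\mu$ repeats $[1]$ and then applies $[\mu]$ once. Its aim is to set, up to an error $O(\eps\delta)$,
\[
\xi_1=\delta/\gamma\quad(\mu=3),\qquad \xi_1=\gamma\delta'\quad(3<\mu<d),\qquad \xi_2=\delta'\quad(\mu=d),
\]
by adding a multiple of $a_\mu$ to $\xi$. Let $\xi_2=\delta+\alpha$ at the start, so that $|\alpha|\le\kappa\delta/10$. As long as these aims are met, the values of $\xi$ after the three kinds of stages are
\begin{equation}\label{eq:targets}
(\delta/\gamma,\ \delta+\alpha),\qquad (\gamma\delta',\ \gamma\delta'+\kappa\delta+\alpha),\qquad (\gamma\delta',\ \delta'),
\end{equation}
up to $O(\eps\delta)$. For $d=4$ there is no middle stage, and the last value is correct because $\delta/\gamma=\gamma\delta'$. Each stage requires an increment of $x_\mu$ of modulus at most $2\delta$.

\emph{Carrying out stage $\mu$.}
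By (\ref{eq:ind}) and (\ref{eq:targets}), the stage starts with $|\xi_1+\xi_2|\le5\delta$ and $|\xi_2-\xi_1|\ge\frac45\kappa\delta$. The difference $\xi_2-\xi_1$ is negative for $\mu=3$ and positive otherwise. By Eq.~(\ref{eq:rot}), each $[1]$ moves $\phi$ by at least $\kappa\delta/2$ and at most $O(\delta)$, to the left for $\mu=3$ and to the right otherwise. Continued repetition would thus carry $\phi$ across $J_\mu$.

By (i), (iii) and (iv), $X_\mu$ would then cross $[-2\varrho,2\varrho]$ in increments of size at most $O(\eps\delta)+L\sqrt\eta\,\delta=O(\eps\delta)$. We stop when $X_\mu$ is within $O(\eps\delta)$ of the required value of $x_\mu$, and apply $[\mu]$. By (iv), $\phi\in J_\mu$ at this moment. In particular, at least one $[1]$ has been applied.

We claim that $y_\mu$ changes by at most $L\eta\delta\le\eps\delta$. For $j=1$ its old and new values are both bounded by $L\eta$, and $L$ may depend on $\delta_1$. For $j\ge2$, the old and new values of $z_\mu$ are the values of $(X_\mu,Y_\mu)$ at two states with angles in $J_\mu$. The components $(r,z)$ of these states differ by $O(\delta)$, and so do the two values of $X_\mu$. By (iii) and (iv), the two angles differ by at most $L\delta$. The bound on the derivatives of $Y_\mu$ now proves the claim.

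So $z_\mu$ changes by at most $3\delta$, and by (ii) the aim of the stage is met. By (i) and (ii), the stage ends with $\|r\|\le L\eta\delta\le\sqrt\eta\,\delta'$ and $\operatorname{dist}(\phi,J_\mu)\le L\eta\delta\le\delta'$. After stage $d$ we have (\ref{eq:ind}) for $j+1$.

\emph{Conclusion.}
The $j$-th sweep has $O(1/\delta_j)$ micro steps, and all states lie in the compact set $D$. A critical accumulation point would be fixed by every micro step, so it would satisfy $X_3=x_3$ and $X_d=x_d$. By (iv), its angle would lie in $J_3\cap J_d=\emptyset$. Divergence follows from Remark \ref{rem:lim}.
\end{proof}

\subsection{Example 2: a divergent minimising sequence}

Here two coordinates $s_1,s_2$ of the first factor decay very slowly. The ordering controls their ratio, and the ratio determines the direction in which a third coordinate $y$ moves. The slow decay comes from chains of equations, a familiar way to produce large \L ojasiewicz exponents, cf.\ \cite{Ko}.

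\begin{proposition}\label{prop:deg}
Let $d\ge3$ and $\beta>0$, and let $T_j\ge j^\beta$ for infinitely many $j$. Then there are a tensor of order $d$, an initial guess and a $T$-ordering such that $(v_k)$ diverges, although $f(v_k)$ tends to the minimum of $f$ over the rank-one tensors.
\end{proposition}

\begin{proof}
It suffices to treat $d=3$. For larger $d$, take the tensor product with fixed unit vectors, use them as the further factors, and add $d-3$ idle micro steps to each sweep. This does not affect the estimates below.

\emph{The tensor.}
Fix $m\ge3$ with $3/(2m-2)<\beta$. Let $P=(t,s_1,s_2,y)\in\R^4$. Let $Z\in\R^{2m+1}$ have the coordinates $z_0$ and $z_{i,l}$, where $i=1,2$ and $1\le l\le m$. With $(\kappa_1,\kappa_2):=(1,16)$ and $(c_1,c_2):=(4,-1)$, put
\[
G(P,Z):=\sum_{i=1}^2\Big[\kappa_i(tz_{i,1}-s_iz_0)^2+\sum_{l=2}^m(tz_{i,l}-s_iz_{i,l-1})^2+(t+c_iy)^2z_{i,m}^2\Big].
\]
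Then $G=\ip{A(P\ten Z)}{P\ten Z}$ with a positive semidefinite matrix $A$. Fix $\eps>0$ with $\eps\|A\|\le\frac12$; in particular $\eps\kappa_i\le\frac12$. Define $b$ by
\[
\ip b{P\ten p_2\ten Z}:=\ip{(\Id-\eps A)^{1/2}(P\ten Z)}{p_2}.
\]
Thus $\|w_2\|^2=\|P\|^2\|Z\|^2-\eps G(P,Z)$, and $\lambda\le1$ on $S$. We normalise $P=(1,x)$ with $x=(s_1,s_2,y)$, and $\|Z\|=1$. Constants in $O(\cdot)$ depend only on $m$ and $\eps$.

Let $B(x)$ be the matrix of the form $G(P,\cdot)$. At $x=0$ it has the simple eigenvalue $0$, and all other eigenvalues are at least $1$. For small $x$, its smallest eigenvalue $\Lambda(x)$ and the unit eigenvector $Z^*(x)$ with $z_0^*>0$ are therefore analytic. By Corollary \ref{cor:rec}, the double step $[3]$ reduces a small distance $\|Z-Z^*(x)\|$ by a fixed factor $\vartheta<1$.

Put $a_i:=(1+c_iy)^2$. The vector $\hat Z$ with $z_0=1$, $z_{i,l}=s_i^l$ for $l<m$, and $z_{i,m}=s_i^m/(1+a_i)$ satisfies $B\hat Z=O(\|s\|^{m+1})$. Its component orthogonal to $Z^*$ is thus $O(\|s\|^{m+1})$. Evaluating $G(P,\hat Z)$, we find
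\begin{equation}\label{eq:eig}
\Lambda=\sum_{i=1}^2\frac{a_i}{1+a_i}s_i^{2m}+O(\|s\|^{2m+2}),\qquad
z^*_{i,m}=\frac{s_i^m}{1+a_i}+O(\|s\|^{m+1}).
\end{equation}
By analyticity, the first expansion may be differentiated with respect to $s$.

\emph{One sweep.}
Let $\eta>0$ be small, and put $\sigma:=s_2$ and $r:=(s_1/s_2)^{2m-2}$. Call $(x,Z)$ \emph{good} if
\[
s_1>0,\quad 0<\sigma\le\eta,\quad \tfrac1{32}\le r\le2,\quad |y|\le2\eta,\quad \|Z-Z^*(x)\|\le\eta\sigma^{2m-1}.
\]
For $1\le n\le2\sigma^{-3}$, a \emph{sweep of type $n$} consists of $n$ double steps $[1]$ followed by $n_0n$ double steps $[3]$. Here $n_0$ is a large constant depending on $\eta$. We claim that such a sweep, started at a good point, gives
\begin{equation}\label{eq:sweep}
s_i'=s_i-\gamma_i(n)s_i^{2m-1}(1+O(\eta)),\qquad
y'=y-\frac{\eps n}4\big(4s_1^{2m}-s_2^{2m}+O(\eta\sigma^{2m})\big),
\end{equation}
where $\gamma_i(n):=m\big(1-(1-\eps\kappa_i)^n\big)/(2\kappa_i)\in[m\eps/2,m/2]$. We also claim that the new point is good if $|y'|\le2\eta$.

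With $Z$ fixed, put $Q(x):=G((1,x),Z)$ and $\tau:=Q-\frac12\ip x{\nabla Q}$. By Corollary \ref{cor:rec}, the double step $[1]$ is the map
\[
x\mapsto x-\frac\eps{1-\eps\tau}\Big(\frac12\nabla Q-\tau x\Big).
\]
The function $Q$ is a sum of quadratic polynomials in $s_1$, $s_2$ and $y$ separately, with $\partial_{s_i}^2Q=2\kappa_i+O(\sigma)$ and $\partial_yQ=2\sum c_i(1+c_iy)z_{i,m}^2$. At the start of the sweep we have $Q=\Lambda+O(\sigma^{4m-2})$ and $\nabla Q=\nabla\Lambda+O(\eta\sigma^{2m-1})$, by the formula for the derivative of a simple eigenvalue. Consider the points $(s_1+\xi_1,s_2+\xi_2,\tilde y)$ with $|\xi_i|\le ms_i^{2m-1}$ and $|\tilde y|\le3\eta$. There, Eq.~(\ref{eq:eig}) yields $\tau=O(\sigma^{2m})$ and
\[
\partial_{s_i}Q=ms_i^{2m-1}(1+O(\eta))+2\kappa_i\xi_i,\qquad
\partial_yQ=\tfrac12(4s_1^{2m}-s_2^{2m})+O(\eta\sigma^{2m}).
\]
Thus $[1]$ maps $\xi_i$ to $(1-\eps\kappa_i)\xi_i-\frac{\eps m}2s_i^{2m-1}(1+O(\eta))$ and moves $\tilde y$ by $O(\sigma^{2m})$. Since $n\sigma^{2m}=O(\sigma^3)$, all $n$ double steps stay in this region. Summing them gives Eq.~(\ref{eq:sweep}).

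After the double steps $[3]$ we have $\|Z'-Z^*(x')\|=O(\vartheta^{n_0n}n\sigma^{2m-1})$. If $n_0$ is large, this is at most $\eta(\sigma')^{2m-1}$ for all $n$. Next, Eq.~(\ref{eq:sweep}) gives
\begin{equation}\label{eq:ratio}
\log r'-\log r=(2m-2)\gamma_1(n)\sigma^{2m-2}\big(r_n-r+O(\eta)\big),\qquad r_n:=\frac{\gamma_2(n)}{\gamma_1(n)}\in\big[\tfrac1{16},1\big].
\end{equation}
These increments are small and point inwards near the ends of $[\frac1{32},2]$. So $r'$ stays in this interval, and the claims are proved.

\emph{The ordering.}
Start with $s_1=s_2=y=\eta$, $Z=Z^*(x)$ and any $p_2$ with $\lambda>0$. By Eq.~(\ref{eq:sweep}), every sweep increases $\sigma^{2-2m}$ by an amount between two positive constants. So $\sigma^{2m-2}$ is comparable to $1/j$ in the $j$-th sweep, whichever types are used. We have $r_1=1$ and $r_n\to\frac1{16}$. Fix $n_*$, independent of $\eta$, with $r_{n_*}\le\frac1{12}$.

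Suppose the current point is good and $y\in[\eta,\frac54\eta]$. First apply sweeps of type $1$. Each moves $y$ by $O(\sigma(\sigma-\sigma'))$. So any number of them moves $y$ by $O(\eta^2)$, and the point stays good. By Eq.~(\ref{eq:ratio}) and $\sum1/j=\infty$, from some time on $r\ge\frac34$. Continue until the index $j$ of the next sweep is large and satisfies $T_j\ge j^\beta$. Let $\sigma_*$ be the current value of $\sigma$.

Now apply sweeps of type $\lceil\sigma_*^{-3}\rceil$ until $y\le-\eta$. As long as $r\ge\frac12$ and $\sigma\ge\sigma_*/2$, we have $4s_1^{2m}-s_2^{2m}\ge(\sqrt2-1)\sigma^{2m}$, so each sweep lowers $y$ by an amount comparable to $\sigma_*^{2m-3}$. Hence $O(\sigma_*^{3-2m})$ sweeps suffice. That many sweeps change $\log s_i$ only by $O(\sigma_*)$, so the two conditions persist. We arrive at a good point with $y\in[-\frac54\eta,-\eta]$.

To return, proceed in the same way with type $n_*$ in place of type $1$. This achieves $r\le\frac1{10}$. During the following long sweeps we have $r\le\frac18$, and so $4s_1^{2m}-s_2^{2m}\le-\frac12\sigma^{2m}$. They raise $y$ into $[\eta,\frac54\eta]$. Repeat both phases forever.

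The short sweeps have a bounded number of micro steps, and $T_j\to\infty$. A series of long sweeps starting at index $j$ has $O(\sigma_*^{-3}n_0)\le Cj^{3/(2m-2)}\le T_j$ micro steps per sweep. As $T$ is nondecreasing, we have built a $T$-ordering. Since $s\to0$ and $Z-Z^*(x)\to0$, we have $G\to0$. So $\lambda(p^k)$ tends to its maximal value $1$. But $y$ does not converge, and $(v_k)$ diverges by Remark \ref{rem:lim}.
\end{proof}

\end{document}
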